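\documentclass[pra,onecolumn,11pt,tightenlines,nofootinbib]{revtex4}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ketbra}[2]{\lvert #1\rangle\!\langle #2\rvert}

\begin{document}

\title{Without fiducials, predicting a noisy $d$-level quantum machine\\ to depth $L$ takes $L^{\widetilde{\Theta}(d^2)}$ experiments in the worst case}
\author{Claude}
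\date{Autonomous unpublished manuscript}

\begin{abstract}
The main use of a model of a quantum machine is to predict circuits that have not yet been run.
We ask how many experiments are needed, in the worst case, to predict all circuits of depth at most $L$ on a $d$-level machine with $m\ge 2$ unknown gates, when no informationally complete states and measurements (fiducials) are supplied.
Huang, Flammia and Preskill proved a lower bound of order $m^L$ using machines whose dimension grows with $L$.
We prove that for fixed $d$, $m$ and small constant error, the cost grows polynomially in $L$, with an exponent between $\Omega(d^2/(1+\log_m d))$ and $4d^2$.
The lower bound allows adaptive experiments of unlimited length.
Thus two gates on $n$ qubits can force the exponent $\Omega(4^n/n)$, while for classical machines with $d$ states the exponent is below $4d$.
For $m\ge d\ge 42$ we determine the cost at every depth, up to constant factors, including one in the exponent: it is $(mL)^{\Theta(\min(L,d^2))}$.
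These hard machines are strongly dissipative, and some noise is necessary.
For fixed $d$, $m$ and error, $\mathcal{O}(\log L)$ experiments suffice if the noise per gate $\gamma$ is a sufficiently small multiple of $L^{-2}$, whereas a single qubit can require $\Omega(\min(\gamma L^2,L))$.
\end{abstract}

\maketitle

A quantum machine with $m$ gates can run $m^L$ circuits of depth $L$, and only a tiny fraction of them can ever be tried.
Characterizing the machine is worthwhile because we expect that fraction to tell us about the rest.
It is therefore important to know how many experiments such an extrapolation requires.

Huang, Flammia and Preskill~\cite{HFP} formalized this task as \emph{predicting the extrinsic behavior} of a world model, in which state preparation, gates and measurement are all unknown.
Their Theorem~2 shows that $\Omega(m^L/\epsilon^2)$ experiments can be needed to reach error $\epsilon$.
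Their Theorem~3 shows that $\widetilde{\mathcal{O}}(mL^2/\epsilon^2)$ experiments suffice if the learner is given spanning sets of states and measurement operators, of bounded size and condition number.
In gate set tomography~\cite{GST} these are called fiducials.

The machines behind that lower bound are classical mazes with $L+2$ states.
In a fixed dimension $d$, the same argument gives $\Omega(m^{d-2}/\epsilon^2)$, which does not grow with the depth.
This leaves open the possibility that fiducials are only a convenience, and that one can dispense with them at the price of a factor depending on $d$ and $m$.

In this work we rule out that possibility.
Without fiducials, the dimension enters the \emph{exponent} of $L$, and it does so almost quadratically, even for machines with two gates.
We prove an upper bound that matches this exponent up to a factor $\mathcal{O}(1+\log_m d)$, and we show that no classical machine with $d$ states is nearly as hard.
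We then study two further questions: how large a machine must be to contain a maze of depth $L$, and how much noise is needed to make prediction hard.
All our bounds count experiments; we make no claim about computation time.

\section{Foundations}

\subsection{The prediction task}

We use the world models of~\cite{HFP} with one initial state and one binary measurement.
A model of dimension $d$ consists of a state $\rho$, channels $\cE_y$ indexed by an alphabet of $m$ letters, and a POVM $\{M,I-M\}$, all on $\mathbb{C}^d$.
An experiment is a word $w=y_1\cdots y_t$.
It returns one bit, which equals $1$ with probability
\begin{equation}
p(w)=\Tr\big(M\,\cE_w(\rho)\big),\qquad \cE_w=\cE_{y_t}\circ\cdots\circ\cE_{y_1}.
\end{equation}
The agent knows $d$. It may choose its experiments adaptively and at random, and they may be much longer than $L$.
It succeeds if it outputs estimates that are within $\epsilon$ of $p(w)$ for all words with $|w|\le L$ simultaneously.
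Let $N(d,m,L,\epsilon)$ be the least number of experiments with which some agent succeeds with probability at least $2/3$ on every model.
This number is nondecreasing in $d$, $m$ and $L$, because one can add unused levels and identity gates.
Throughout, $d,m\ge2$, $L\ge1$ and $0<\epsilon\le 1/50$.

\subsection{Hardness of prediction in fixed dimension}

Our main result is the following lower bound.

\begin{theorem}[Hardness in fixed dimension]\label{thm:main}
There is an absolute constant $c>0$, and for each $d$ a constant $c_d>0$, such that
\begin{equation}
N(d,m,L,\epsilon)\ \ge\ c_d\,\frac{L^{\,c\,d^2/(1+\log_m d)}}{\epsilon^2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof idea]
A weak drive transfers amplitude efficiently only when it is on resonance.
If the resonance frequency is hidden, a drive sequence chosen in advance transfers squared amplitude $\mathcal{O}(1/L)$ on average, while the right sequence transfers a constant amount.
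We place many such stages in series and reveal only the product of their amplitudes.
Each independent frequency then costs the agent a factor of order $L$.

A $d$-level system has about $d^2$ coherences, which is enough room for the stages.
The difficulty is that a unitary gate has only $d$ eigenphases, so two gates appear to offer only $\mathcal{O}(d)$ independent frequencies.
We use the spectra of \emph{products} instead.
In prime dimension $r$, let $\sZ$ be the clock matrix.
We construct one random unitary $S$ such that the matrices $S\sZ^j$, $0\le j<r$, have $r(r-1)$ independent eigenphases among them.

The agent must also be forced to use the right product at each stage, since a wrong product would mix the stages.
We store the signal in a coherence $\ketbra{\psi}{\phi}$ between two orthogonal subspaces.
The ket is an eigenvector of $S\sZ^j$.
The bra runs a small automaton that checks the digits of $j$ and destroys the coherence at the first wrong letter.
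This automaton uses $\mathcal{O}(1+\log_m d)$ levels for each $j$, which accounts for the denominator in the exponent.
Finally, one extra qubit raises the signal to a size independent of $d$, following an idea of Aaronson and Drucker~\cite{AD}.
The full proof is in Appendix~\ref{app:main}.
\end{proof}

The constant $c_d$ is very small, so Theorem~\ref{thm:main} should be read as a statement about large $L$ at fixed $d$.
It excludes every guarantee of the form $F(d,m,\epsilon)\,L^{\mathcal{O}(1)}$, however fast $F$ grows.

\subsection{Predicting long experiments from short ones}

The exponent in Theorem~\ref{thm:main} is nearly optimal.
Call a model \emph{classical} if its initial state is diagonal and its gates are stochastic matrices acting on the $d$ basis states.

\begin{theorem}[Prediction without fiducials]\label{thm:upper}
There is a constant $C_{d,m}$ such that $N(d,m,L,\epsilon)\le C_{d,m}L^{4d^2-2}/\epsilon^2$.
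Nonadaptive experiments of length less than $2d^2$ achieve this.
If the model is promised to be classical, $C_{d,m}L^{4d-2}/\epsilon^2$ experiments suffice.
\end{theorem}

\begin{proof}[Proof idea]
A linear automaton of dimension $n$ that vanishes on words shorter than $n$ vanishes everywhere~\cite{Paz,Tzeng}.
We prove a quantitative form of this fact.
If all products of the transition matrices are bounded, then the values on words of length $L$ exceed those on short words by a factor of at most $\mathcal{O}(L^{n-1})$.
We apply this to the difference of two models. See Appendix~\ref{app:upper}.
\end{proof}

The exponent is therefore $\Theta(d^2)$ when $m\ge d^{\Omega(1)}$, and lies between $\Omega(d^2/\log d)$ and $4d^2$ when $m=2$.
The last sentence of Theorem~\ref{thm:upper} shows that, for large $d$, no classical construction could prove Theorem~\ref{thm:main}.

\section{Case studies}

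\subsection{How large must a maze be?}

In many settings the number of gates exceeds the dimension.
This happens, for example, when every Clifford unitary or every layer of parallel gates counts as a separate action.
In this regime we obtain matching bounds at every depth, with no hidden dependence on $d$.

\begin{theorem}[Many gates, all depths]\label{thm:many}
There are absolute constants $c,C>0$ such that, for $m\ge d\ge42$ and every $L$,
\begin{equation}
c\,\frac{(mL)^{c\min(L,d^2)}}{\epsilon^2}\ \le\ N(d,m,L,\epsilon)\ \le\ \frac{(mL)^{C\min(L,d^2)}}{\epsilon^2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof idea]
The rooms of the maze are the entries of an off-diagonal block of the density matrix.
One channel can act independently and without loss on any set of entries that lie in distinct rows and distinct columns.
A random proper edge coloring of the complete bipartite graph therefore assigns a hidden key to every room.
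For large $L$ we also hide a resonance in each room. See Appendix~\ref{app:many}.
\end{proof}

In this range of $m$, the worst-case cost is $m^{\Omega(L)}$ exactly when $d=\Omega(\sqrt L)$.
Up to the constant in the exponent, the maze of~\cite{HFP} can thus be compressed quadratically, and no further.

\subsection{How much noise makes prediction hard?}

The machines in Theorems~\ref{thm:main} and~\ref{thm:many} have gates that are far from unitary.
Call a model \emph{$\gamma$-noisy} if each gate is within $\gamma$, in diamond norm, of some unknown unitary channel.
The state and the measurement remain arbitrary.
Let $N_\gamma$ be the analogue of $N$ for these models.

\begin{theorem}[Noise threshold]\label{thm:noise}
(a) There are $c',C'>0$, depending only on $d,m,\epsilon$, such that $N_\gamma(d,m,L,\epsilon)\le C'\log L$ whenever $L\ge2$ and $\gamma\le c'/L^2$.

(b) There is an absolute constant $c>0$ such that $N_\gamma(d,m,L,\epsilon)\ge c\min(\gamma L^2,L)/\epsilon^2$ for every $\gamma>0$. In particular, this holds for a qubit with two gates.
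\end{theorem}

\begin{proof}[Proof idea]
For unitary gates, an effect that a designed word builds up in $L$ steps is also built up, diffusively, by random words of length $\mathcal{O}(L^2)$.
Regression on such words gives (a).
Noise limits the useful length of an experiment to about $1/\gamma$, and one hidden resonance then gives (b). See Appendix~\ref{app:noise}.
\end{proof}

For $\gamma=L^{-a}$, the cost is at most logarithmic when $a>2$ and at least a power of $L$ when $a<2$.
For $1<a<2$ the noise has a negligible effect on every circuit to be predicted.
It makes prediction hard by spoiling the longer experiments that would have revealed how those circuits behave.

\section{Conclusion}

In fixed dimension, prediction without fiducials costs a power of the depth, and we have determined the exponent up to a factor $\mathcal{O}(1+\log_m d)$.
We do not know whether the logarithm can be removed for two gates.
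We also do not know how the exponent depends on $d$ when $L^{-2}\ll\gamma\ll L^{-1}$, a regime in which our nearly quadratic constructions do not apply.

\appendix
\numberwithin{theorem}{section}
\bigskip
\begin{center}\textbf{\Large Appendices}\end{center}

\section{Locks}\label{app:locks}

All our lower bounds come from the following kind of object.

\begin{definition}[Lock]
A \emph{$(\beta,\sigma,\Lambda)$-lock} is a probability distribution over tuples $(\rho,\{\cE_y\},O)$ with a common dimension and alphabet, where $O$ is Hermitian and $\norm{O}\le1$.
Its signal $f(w)=\Tr(O\,\cE_w(\rho))$ must satisfy two conditions.
\begin{enumerate}
\item Every tuple has an \emph{opening word} $w$, with $|w|\le\Lambda$ and $f(w)\ge\beta$.
\item For every fixed word $w$, of any length, $\E f(w)^2\le\sigma$.
\end{enumerate}
\end{definition}

\subsection{Locks are hard to predict}

The next lemma is a standard change-of-measure argument; compare~\cite{LS}.

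\begin{lemma}\label{lem:hard}
Suppose a $(\beta,\sigma,L)$-lock of dimension $d$ with $m$ gates exists, and $\epsilon\le\beta/10$. Then
\begin{equation}
N(d,m,L,\epsilon)\ge\frac{\beta^2}{75\,\sigma\epsilon^2}.
\end{equation}
The same bound holds for $N_\gamma$ if all gates of the lock are $\gamma$-noisy.
\end{lemma}

\begin{proof}
Put $\lambda=5\epsilon/\beta\le1/2$.
Turn each tuple into a world model by setting $M=(I+\lambda O)/2$, so that $p=(1+\lambda f)/2$.
The null model has identity gates and $M=I/2$.
Let $P_f$ and $P_0$ be the laws of the transcript of a successful agent that makes $N$ experiments $w_1,\dots,w_N$.

On an opening word, $p-1/2\ge5\epsilon/2$.
So the event that all estimates lie within $\epsilon$ of $1/2$ has probability at least $2/3$ under $P_0$ and at most $1/3$ under every $P_f$.
Pinsker's inequality and the chain rule for relative entropy give
\begin{equation}
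\frac29\le D(P_0\Vert P_f)=\sum_{t=1}^N\E_{P_0}\Big[-\tfrac12\ln\big(1-\lambda^2f(w_t)^2\big)\Big]\le\frac23\lambda^2\sum_{t=1}^N\E_{P_0}f(w_t)^2 .
\end{equation}
The law $P_0$ does not depend on the tuple.
Averaging over the lock gives $2/9\le(2/3)\lambda^2N\sigma$, which is the claim.
\end{proof}

\begin{remark}
In~\cite{HFP} the agent predicts words of length exactly $L$.
In each lock to which we apply Lemma~\ref{lem:hard}, the opening word either has length $L$ or can be padded at the front by a letter that does nothing.
Our lower bounds therefore hold under that convention too.
\end{remark}

\subsection{Storing a signal in a coherence}

We use the off-diagonal technique for completely bounded maps~\cite{Paulsen}.
Let $\cH_A$ and $\cH_B$ be finite-dimensional Hilbert spaces.
A linear map on operators $C:\cH_B\to\cH_A$ is \emph{admissible} if it has the form
\begin{equation}
\Phi(C)=\sum_kA_kCB_k^\dagger,\qquad \sum_kA_k^\dagger A_k\le I,\quad \sum_kB_k^\dagger B_k\le I.
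\end{equation}

\begin{lemma}\label{lem:coh}
Let $\{\Phi_y\}$ be random admissible maps, let $u,v\in\cH_A$ and $\phi,\phi'\in\cH_B$ be random unit vectors, and put $g(w)=\bra{v}\Phi_w(\ketbra{u}{\phi})\ket{\phi'}$.
Suppose that $\max_{|w|\le\Lambda}|g(w)|\ge\beta$ always, and that $\E|g(w)|^2\le\sigma$ for every word.
Then there is a $(\beta,\sigma,\Lambda)$-lock on $\cH_A\oplus\cH_B$ with the same alphabet.
\end{lemma}

\begin{proof}
Take the Kraus operators $A_k\oplus B_k$, together with $(I-\sum_k A_k^\dagger A_k)^{1/2}\oplus0$ and $0\oplus(I-\sum_k B_k^\dagger B_k)^{1/2}$.
They define a channel that acts as $\Phi$ on the upper right block.
Start in the pure state $(u\oplus\phi)/\sqrt2$, and let $O=e^{\rmi\varphi}\ketbra{\phi'}{v}+e^{-\rmi\varphi}\ketbra{v}{\phi'}$.
The signal is $f=\mathrm{Re}(e^{\rmi\varphi}g)$.
Choose $\varphi$ so that $f=|g|$ on the first word of length at most $\Lambda$ that maximizes $|g|$.
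The second moment bound holds because $|f|\le|g|$ on every word.
\end{proof}

\subsection{Amplifying a weak signal}

Aaronson and Drucker~\cite{AD} observed that one qubit, rotated slightly after each coin toss, can detect an arbitrarily small bias.
We add damping, so that the amplifier does not help an agent who runs very long experiments.

\begin{lemma}\label{lem:amp}
A $(\beta,\sigma,\Lambda)$-lock can be converted into a $\big(1/2,\ 100\sigma/\beta^2,\ 20(\Lambda+1)/\beta^2\big)$-lock by doubling the dimension and adding one gate.
\end{lemma}

\begin{proof}
Put $\delta=\beta/10$ and add a qubit in the state $\ket{+}$.
The old gates do not touch this qubit.
A new gate $\#$ measures $\{(I\pm O)/2\}$ on the old system and rotates the qubit's Bloch vector about the $z$ axis by the corresponding angle $\pm\delta$.
It then shrinks the Bloch vector by the factor $1-\delta^2$ and resets the old system to $\rho$.
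The new observable is Pauli $Y$ on the qubit.
For $w=w_1\#\cdots\#w_K\#w_{K+1}$, where each $w_k$ uses only old letters, the new signal is
\begin{equation}
F(w)=(1-\delta^2)^K\,\mathrm{Im}\prod_{k=1}^K\big(\cos\delta+\rmi f(w_k)\sin\delta\big).
\end{equation}
For $z,z'$ in the unit disk, $|\mathrm{Im}(zz')|\le|\mathrm{Im}\,z|+|\mathrm{Im}\,z'|$.
Minkowski's inequality therefore gives
\begin{equation}
\big(\E F(w)^2\big)^{1/2}\le K\delta(1-\delta^2)^K\sqrt\sigma\le\sqrt\sigma/\delta .
\end{equation}

Now let $w_*$ be an opening word and put $\varphi=\arctan(f(w_*)\tan\delta)$.
By concavity of $\arctan$ we have $\beta\delta\le\varphi\le\delta$.
Take $K=\lceil1/\varphi\rceil\le20/\beta^2$, so that $1\le K\varphi\le1.1$. Then
\begin{equation}
F\big((w_*\#)^K\big)\ge\big((1-\delta^2)\cos\delta\big)^K\sin(K\varphi)\ge\big(1-\tfrac32K\delta^2\big)\sin1\ge0.7\sin1>\tfrac12 .\qedhere
\end{equation}
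\end{proof}

\subsection{Reducing the number of gates}

\begin{lemma}\label{lem:alph}
A $(\beta,\sigma,\Lambda)$-lock of dimension $D$ with fewer than $k(m-1)$ gates can be converted into a $(\beta,\sigma,k\Lambda)$-lock of dimension $kD$ with $m$ gates.
\end{lemma}

\begin{proof}
Label the old gates by distinct pairs $(a,y)\in\mathbb{Z}_k\times\{1,\dots,m-1\}$, leaving $(0,1)$ unused.
Unused pairs denote the identity.
Add a classical register $a\in\mathbb{Z}_k$, initially $0$.
Letter $0$ increments the register, and a letter $y\ge1$ reads it and applies gate $(a,y)$.
Every new word executes an old word that does not depend on the random tuple.
Conversely, each old letter can be executed using at most $k$ new letters.
\end{proof}

\subsection{Hidden resonances}

We will use the following elementary fact. If $z_1,\dots,z_T$ have modulus one, then
\begin{equation}\label{eq:signs}
\max_{\zeta\in\{\pm1\}^T}\Big|\sum_t\zeta_tz_t\Big|\ \ge\ \frac1{2\pi}\int_0^{2\pi}\sum_t|\mathrm{Re}(e^{\rmi\varphi}z_t)|\,d\varphi=\frac{2T}{\pi}.
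\end{equation}
For $0<\kappa\le1$ and $|\zeta|=1$, define the qubit unitary
\begin{equation}\label{eq:R}
R_\zeta(\theta)=\begin{pmatrix}\cos\kappa&-\bar\zeta\sin\kappa\\ \zeta\sin\kappa&\cos\kappa\end{pmatrix}\begin{pmatrix}1&0\\0&e^{\rmi\theta}\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:res}
Write $R_{\zeta_K}(\theta)\cdots R_{\zeta_1}(\theta)\ket0=a\ket0+b\ket1$.
\begin{enumerate}
\item[(a)] If $\zeta_1,\dots,\zeta_K$ are fixed and $\theta$ is uniform on $[0,2\pi)$, then $\E|b|^2\le K\kappa^2$.
\item[(b)] Let $0<h<1$, let $T\ge8/h$ be an integer, and let $\kappa=4/(T\sqrt h)$. For every $\theta$ there are $K\le T$ and $\zeta_t\in\{\pm1,\pm\rmi\}$ with $|b|\ge1-h$.
\item[(c)] Let $\kappa=1/(2K)$. For every $\theta$ there are $\zeta_t\in\{\pm1\}$ with $1/4\le|b|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The amplitude $a$ is a polynomial in $e^{\rmi\theta}$ with constant term $\cos^K\kappa$.
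By Parseval's identity, $\E|a|^2\ge\cos^{2K}\kappa\ge1-K\kappa^2$.
This is a weak form of the nonlinear Plancherel inequality; see~\cite{AMT}.

(b) One step replaces $b$ by $b'=\zeta a\sin\kappa+e^{\rmi\theta}b\cos\kappa$.
Choose $\zeta$ so that the two terms make an angle of at most $\pi/4$.
Then $|b'|\ge|b|\cos\kappa+|a|\sin\kappa/\sqrt2\ge|b|-\kappa^2/2+\kappa|a|/2$.
As long as $|b|<1-h$, we have $|a|\ge\sqrt h\ge2\kappa$.
So $|b|$ grows by at least $\kappa\sqrt h/4=1/T$ per step until it reaches $1-h$.

(c) Each step increases $|b|$ by at most $\kappa$, so $|b|\le1/2$.
Expand $b$ as a sum over paths in $\{0,1\}$.
The paths with one flip contribute $\sin\kappa\,\cos^{K-1}\kappa\sum_t\zeta_te^{\rmi(K-t)\theta}$.
By \eqref{eq:signs}, suitable signs give this a modulus of at least $\frac2\pi\cdot\sin\frac12\cdot\frac{31}{32}>0.29$.
The remaining paths contribute at most $\sum_{k=3,5,\dots}\binom Kk\kappa^k\le\sinh\frac12-\frac12<0.03$.
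\end{proof}

\section{Hardness in fixed dimension: Proof}\label{app:main}

This appendix proves Theorem~\ref{thm:main}.
Fix an odd prime $r$ and put $\omega=e^{2\pi\rmi/r}$.
On $\mathbb{C}^r$, with basis indexed by $\mathbb{Z}_r$, let $\sX\ket x=\ket{x+1}$ and $\sZ\ket x=\omega^x\ket x$.

\subsection{Step A. Many independent frequencies from one unitary}

The next lemma rests on the familiar fact that the eigenbases of the matrices $\sX\sZ^j$ are mutually unbiased, and so give independent tomographic data~\cite{Ivanovic,BBRV}.

\begin{lemma}[Independent spectra]\label{lem:spec}
There are $\eta=\eta(r)\in(0,1)$ and a random unitary $S$ on $\mathbb{C}^r$ with the following properties.
For each $j\in\mathbb{Z}_r$, the matrix $S\sZ^j$ has orthonormal eigenvectors $\psi_{j,1},\dots,\psi_{j,r-1}$ with eigenvalues $e^{\rmi\theta_{j,1}},\dots,e^{\rmi\theta_{j,r-1}}$.
The $r(r-1)$ phases $\theta_{j,l}$ are independent, and each is uniform on an interval of length $\eta$.
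\end{lemma}

\begin{proof}
Since $r$ is odd, $(\sX\sZ^j)^r=I$.
The spectral projection of $\sX\sZ^j$ for the eigenvalue $\omega^l$ is
\begin{equation}
P_{j,l}=\frac1r\sum_{k=0}^{r-1}\omega^{-lk}(\sX\sZ^j)^k .
\end{equation}
It has trace one, so every eigenvalue is simple.
For Hermitian $H$ near $0$, the eigenvalues $e^{\rmi\theta_{j,l}(H)}$ of $e^{\rmi H}\sX\sZ^j$, and suitable unit eigenvectors, are therefore smooth in $H$.
By first-order perturbation theory, the differential of $\theta_{j,l}$ at $0$ is $H\mapsto\Tr(P_{j,l}H)$.

We claim that the $P_{j,l}$ with $l\ne0$ are linearly independent.
Suppose that $\sum_{j,l}c_{j,l}P_{j,l}=0$, where $c_{j,0}=0$ for all $j$.
The matrix $(\sX\sZ^j)^k$ is a nonzero multiple of $\sX^k\sZ^{jk}$.
Because $r$ is prime, different pairs $(j,k)$ with $k\ne0$ give different non-identity members of the basis $\{\sX^a\sZ^b\}$.
Hence $\sum_lc_{j,l}\omega^{-lk}=0$ for all $j$ and all $k\ne0$.
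So $c_{j,l}$ does not depend on $l$, and it equals $c_{j,0}=0$.

The map $H\mapsto(\theta_{j,l}(H))_{j,\,l\ne0}$ is thus a submersion at $0$.
It has a smooth right inverse $\theta\mapsto H(\theta)$ on a cube of some side $\eta\in(0,1)$.
Draw $\theta$ uniformly from this cube and set $S=e^{\rmi H(\theta)}\sX$.
\end{proof}

\subsection{Step B. The gates}

Fix an integer $q$ with $2\le q<r$, and put
\begin{equation}
\ell=\lceil\log_qr\rceil,\qquad J=\lfloor r/(\ell+1)\rfloor\ge1,\qquad n=J(r-1).
\end{equation}
The \emph{address} of $j\in\{0,\dots,J-1\}$ is the word $j^{(0)}\cdots j^{(\ell-1)}$ of its base-$q$ digits, where $j=\sum_tj^{(t)}q^t$.
The alphabet consists of the $q$ digits, two signs $\zeta=\pm1$, and an advance letter $\rhd$.
A \emph{$j$-round} is the address of $j$ followed by one sign.
Fix also an integer $T\ge2$ and put $\tau=1/T$.

\paragraph*{The ket side.}
Let $\cH_A=\mathbb{C}^r\oplus\mathbb{C}^r$, and let $Q$ be the unitary $\ket x\mapsto\ket{qx}$ on $\mathbb{C}^r$.
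With $S$ from Lemma~\ref{lem:spec}, define for each digit $y$ and each sign $\zeta$
\begin{equation}
A_y=\begin{pmatrix}I&0\\0&Q\sZ^y\end{pmatrix},\qquad
A_\zeta=\begin{pmatrix}(1-\tau)I&0\\ \zeta\tau I&(1-\tau)SQ^{-\ell}\end{pmatrix}.
\end{equation}
Digits and signs are regarded as different letters.
The matrix $A_y$ is unitary, and $\norm{A_\zeta}\le(1-\tau)+\tau=1$.
Acting on a basis vector shows that $Q\sZ^{j^{(\ell-1)}}\cdots Q\sZ^{j^{(0)}}=Q^\ell\sZ^j$.
So a $j$-round with sign $\zeta$ acts on $\cH_A$ as
\begin{equation}\label{eq:round}
\begin{pmatrix}(1-\tau)I&0\\ \zeta\tau I&(1-\tau)S\sZ^j\end{pmatrix}.
\end{equation}

\paragraph*{The bra side.}
Let $\cH_B$ have the orthonormal basis $\ket{j,t}$, with $0\le j<J$ and $0\le t\le\ell$. Its dimension is at most $r$.
Define the partial isometries
\begin{equation}
B_y\ket{j,t}=\begin{cases}\ket{j,t+1}&\text{if }t<\ell\text{ and }y=j^{(t)},\\0&\text{otherwise,}\end{cases}
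\qquad
B_\zeta\ket{j,t}=\begin{cases}\ket{j,0}&\text{if }t=\ell,\\0&\text{otherwise.}\end{cases}
\end{equation}
A digit or sign $x$ acts by the admissible map $\Phi_x(C)=A_xCB_x^\dagger$.

\paragraph*{The advance letter.}
List the pairs $(j,l)$ with $0\le j<J$ and $1\le l<r$ in a fixed order, as $(j_s,l_s)$ for $s=1,\dots,n$. We call $s$ a \emph{stage}. Put
\begin{equation}
\theta_s=\theta_{j_s,l_s},\qquad u_s=\psi_{j_s,l_s}\oplus0,\qquad v_s=0\oplus\psi_{j_s,l_s},\qquad \phi_s=\ket{j_s,0},
\end{equation}
and define
\begin{equation}
\Phi_\rhd(C)=\frac1r\sum_{s=1}^{n-1}\bra{v_s}C\ket{\phi_s}\ \ketbra{u_{s+1}}{\phi_{s+1}}.
\end{equation}
This map has the Kraus pairs $r^{-1/2}\ketbra{u_{s+1}}{v_s}$ and $r^{-1/2}\ketbra{\phi_{s+1}}{\phi_s}$.
It is admissible because $\sum_s\ketbra{v_s}{v_s}\le JI\le rI$ and $\sum_s\ketbra{\phi_s}{\phi_s}\le(r-1)I$.
The amplitude we read out is
\begin{equation}
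g(w)=\bra{v_n}\Phi_w(\ketbra{u_1}{\phi_1})\ket{\phi_n}.
\end{equation}

\subsection{Step C. The amplitude of an arbitrary word}

\begin{lemma}\label{lem:word}
We have $g(w)=0$ unless $w=w_1\rhd w_2\rhd\cdots\rhd w_n$, where each $w_s$ is a concatenation of $j_s$-rounds.
In that case, if $w_s$ has $K_s$ rounds with signs $\zeta_{s,1},\dots,\zeta_{s,K_s}$, then
\begin{equation}\label{eq:product}
g(w)=r^{-(n-1)}\prod_{s=1}^nb_s,\qquad b_s=\tau(1-\tau)^{K_s-1}\sum_{t=1}^{K_s}\zeta_{s,t}\,e^{\rmi(K_s-t)\theta_s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w'$ be a word without $\rhd$. For any two stages $s,s'$,
\begin{equation}\label{eq:factor}
\bra{v_{s'}}\Phi_{w'}(\ketbra{u_s}{\phi_s})\ket{\phi_{s'}}=\bra{v_{s'}}A_{w'}\ket{u_s}\ \overline{\bra{\phi_{s'}}B_{w'}\ket{\phi_s}} .
\end{equation}
The second factor equals $1$ if $j_{s'}=j_s$ and $w'$ is a concatenation of $j_s$-rounds, and it equals $0$ otherwise.
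In the first case, \eqref{eq:round} shows that a round with sign $\zeta$ acts by
\begin{equation}
au_s+bv_s\ \mapsto\ (1-\tau)a\,u_s+\big(\zeta\tau a+(1-\tau)e^{\rmi\theta_s}b\big)v_s .
\end{equation}
So $A_{w'}u_s$ lies in the span of $u_s$ and $v_s$, and its coefficient on $v_s$ is the expression $b_s$ in \eqref{eq:product}.
The vectors $v_{s'}$ with $j_{s'}=j_s$ are orthonormal, and they are orthogonal to $u_s$.
Hence \eqref{eq:factor} equals $b_s$ if $s'=s$ and $w'$ consists of $j_s$-rounds, and it vanishes in all other cases.

Now cut $w$ at its advance letters.
By induction, just after the $k$th advance letter the operator is a multiple of $\ketbra{u_{k+1}}{\phi_{k+1}}$ if $k<n$, and is zero if $k\ge n$.
For $k<n$, the multiple is $r^{-k}b_1\cdots b_k$ if the first $k$ segments have the required form, and zero otherwise.
Applying \eqref{eq:factor} with $s'=n$ to the last segment completes the proof.
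\end{proof}

Whether a word has the form in Lemma~\ref{lem:word} does not depend on $S$.
For a fixed word of that form, $b_s$ depends only on $\theta_s$.
Parseval's identity gives
\begin{equation}
\E|b_s|^2\le\frac{2\pi}{\eta}\,K_s\tau^2(1-\tau)^{2K_s-2}\le\frac{2\pi}{\eta T},
\end{equation}
where we used $K\tau(1-\tau)^{K-1}\le1$.
The phases are independent, so
\begin{equation}\label{eq:hide}
\E|g(w)|^2\le\Big(\frac{2\pi}{\eta T}\Big)^n\qquad\text{for every word }w.
\end{equation}
On the other hand, given $S$ we can take $K_s=T$ and choose the signs according to \eqref{eq:signs}.
Since $(1-1/T)^{T-1}\ge1/e$, this gives $|b_s|\ge2/(\pi e)>1/5$ at every stage.
Hence there is always a word with
\begin{equation}\label{eq:open}
|g(w)|\ge\beta_0:=(5r)^{-n},\qquad |w|+1\le n(\ell+2)T .
\end{equation}
Note that $\beta_0$ and $\eta$ do not depend on $T$.

\subsection{Step D. Putting everything together}

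Suppose first that $d\ge126$.
By Bertrand's postulate there is an odd prime $r$ with $d/84<r\le d/42$. Put $q=\min(m,r-1)$.

By \eqref{eq:hide}, \eqref{eq:open} and Lemma~\ref{lem:coh}, we have a lock of dimension at most $3r$ with $q+3$ gates.
Apply Lemma~\ref{lem:amp}, and then Lemma~\ref{lem:alph} with $k=7$, which is allowed because $q+4<7(m-1)$.
The result is a lock with $m$ gates and dimension at most $42r\le d$. Its parameters are
\begin{equation}
\beta=\frac12,\qquad \sigma=\frac{100}{\beta_0^2}\Big(\frac{2\pi}{\eta T}\Big)^n,\qquad \Lambda=C_1T,\quad\text{where } C_1=\frac{140\,n(\ell+2)}{\beta_0^2}.
\end{equation}
For $L\ge2C_1$, take $T=\lfloor L/C_1\rfloor$.
Lemma~\ref{lem:hard} then gives $N(d,m,L,\epsilon)\ge c_dL^n/\epsilon^2$.
The constant can be chosen independently of $m$, because $q$ takes fewer than $r$ values.

We have $\ell+1\le3(1+\log_md)$, since $\ell=\lceil\log_mr\rceil$ if $q=m$ and $\ell=2$ if $q=r-1$.
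Also $J\ge r/(2(\ell+1))$ and $r-1\ge2r/3$. Therefore
\begin{equation}
n\ge\frac{r^2}{3(\ell+1)}\ge10^{-5}\,\frac{d^2}{1+\log_md}.
\end{equation}

The remaining cases follow from the bound $N=\Omega(L/\epsilon^2)$ in Theorem~\ref{thm:noise}(b), which is proved independently in Appendix~\ref{app:noise}.
It covers $L<2C_1$ after decreasing $c_d$.
It covers $d<126$ because then $10^{-5}d^2<1$.
This proves Theorem~\ref{thm:main} with $c=10^{-5}$. \qed

\section{Prediction without fiducials: Proof}\label{app:upper}

\subsection{An extrapolation inequality for matrix products}

For a one-letter alphabet, inequalities of the following type go back to Tur\'an's work on power sums~\cite{Turan}.
We need a version for matrices that do not commute.

\begin{lemma}\label{lem:turan}
Let $\{A_y\}$ be finitely many linear maps on an $n$-dimensional real inner product space, with $\norm{A_w}\le K$ for every word, where $K\ge1$.
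Let $f(w)=\langle u,A_wv\rangle$. Then, for every $L\ge1$,
\begin{equation}
\max_{|w|\le L}|f(w)|\le K(9K^3L)^{n-1}\max_{|w|<n}|f(w)| .
\end{equation}
\end{lemma}

\begin{proof}
Assume $v\ne0$ and put $\delta=\max_{|w|<n}|f(w)|$.
We build orthogonal vectors $e_1=v,e_2,\dots$, which we do not normalize.
Let $E_j$ be the span of $e_1,\dots,e_j$, and let $\Pi_j$ project onto $E_j^\perp$, with $\Pi_0=I$.
Choose $e_{j+1}$ to be a longest vector of the form $K^{-1}\Pi_jA_ye_i$ with $i\le j$.
Stop at the first index $k\le n$ for which all these vectors vanish.
Then $E_k$ is invariant, so it contains every $A_wv$.

\emph{The vectors $e_j$ are controlled by short words.}
We have $\norm{e_{j+1}}\le\norm{e_j}$.
If the maximizing index is $i=j$, this follows from $\norm{A_y}\le K$; if $i<j$, it follows from the maximality of $e_j$.
Next, the coefficient of $K^{-1}A_ye_i$ on any $e_l$ has modulus at most one.
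For $l\le i$ this holds because $\norm{e_i}\le\norm{e_l}$, and for $l>i$ it holds by the maximality of $e_l$.
Thus $e_{j+1}=K^{-1}A_ye_i-\sum_{l\le j}c_le_l$ with all $|c_l|\le1$.
By induction, $e_j$ is a combination of vectors $A_wv$ with $|w|<j$, whose coefficients have total modulus at most $3^{j-1}$. Hence
\begin{equation}\label{eq:short}
|\langle u,e_j\rangle|\le3^{j-1}\delta .
\end{equation}

\emph{Long words have polynomially bounded coordinates.}
Put $D_j=\max_{|w|\le L}\norm{\Pi_{j-1}A_wv}/\norm{e_j}$.
This bounds the coefficient of $A_wv$ on $e_j$ when $|w|\le L$, and $D_1\le K$.
The norm $\norm{x}_*=\sup_w\norm{A_wx}$ satisfies $\norm x\le\norm x_*\le K\norm x$, and every $A_y$ is a contraction for it.

Fix $1\le j<k$, and let $\Delta(x)$ be the distance from $x$ to $E_j$ in this norm.
Then $\Delta$ is a seminorm, and $\norm{\Pi_jx}\le\Delta(x)\le K\norm{\Pi_jx}$.
In particular, $\Delta(A_ye_i)\le K^2\norm{e_{j+1}}$ for $i\le j$.
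Given $x=A_wv$ with $|w|<L$, write $x=\sum_{i\le j}z_ie_i+h$ with $\norm h_*=\Delta(x)$.
For $i\le j$ we have $\norm h\le K\norm{\Pi_jx}\le K\norm{\Pi_{i-1}x}$, so
\begin{equation}
|z_i|\le\frac{\norm{\Pi_{i-1}x}+\norm h}{\norm{e_i}}\le2KD_i .
\end{equation}
It follows that
\begin{equation}
\Delta(A_yx)\le\norm{A_yh}_*+\sum_{i\le j}|z_i|\,\Delta(A_ye_i)\le\Delta(x)+2K^3\norm{e_{j+1}}\sum_{i\le j}D_i .
\end{equation}
Since $\Delta(v)=0$, iterating gives $D_{j+1}\le2K^3L\sum_{i\le j}D_i$.
Hence $\sum_{j\le k}D_j\le K(3K^3L)^{k-1}$.
Combining this with \eqref{eq:short} proves the lemma.
\end{proof}

\subsection{The algorithm}

Let $p$ and $p'$ come from two models of dimension $d$.
Apply Lemma~\ref{lem:turan} on pairs of Hermitian matrices, with the Hilbert--Schmidt inner product, taking
$A_y=\cE_y\oplus\cE'_y$, $v=\rho\oplus\rho'$ and $u=M\oplus(-M')$.
Here $n=2d^2$.
We may take $K=\sqrt d$, because $\norm{\cE(H)}_2\le\norm H_1\le\sqrt d\,\norm H_2$ for every channel $\cE$ and Hermitian $H$. This gives
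\begin{equation}\label{eq:extrap}
\max_{|w|\le L}|p(w)-p'(w)|\le\Gamma\max_{|w|<n}|p(w)-p'(w)|,\qquad\Gamma=\sqrt d\,(9d^{3/2}L)^{n-1}.
\end{equation}

There are fewer than $m^n$ words shorter than $n$.
The agent estimates $p$ on each of them to within $\epsilon/(2\Gamma)$.
By Hoeffding's inequality, all the estimates are this accurate with probability at least $2/3$ after at most
\begin{equation}\label{eq:count}
m^n\big\lceil2\Gamma^2\epsilon^{-2}\ln(6m^n)\big\rceil
\end{equation}
experiments.
The agent then predicts using any model of dimension $d$ that fits all the estimates to within $\epsilon/(2\Gamma)$.
The true model is one such model, and \eqref{eq:extrap} shows that any other has error at most $\epsilon$.

For classical models, the agent fits a classical model, and we apply the lemma to pairs of vectors in $\mathbb{R}^d$.
Then $n=2d$, and again $K=\sqrt d$. This proves Theorem~\ref{thm:upper}. \qed

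\section{Many gates and all depths}\label{app:many}

\subsection{A maze in the entries of a matrix}

\begin{proposition}\label{prop:maze}
Let $r\ge2$, $m\ge21r$, $1\le n<r^2$ and $T\ge32n$ be integers. Then
\begin{equation}
N(3r,m,n,\epsilon)\ge\frac{(m/12)^n}{75\epsilon^2},\qquad
N\big(3r,m,n(T+1),\epsilon\big)\ge\frac{1}{300\epsilon^2}\Big(\frac{mT}{576n^2}\Big)^n .
\end{equation}
\end{proposition}

\begin{proof}
Let $\cH_A=\mathbb{C}^r\otimes\mathbb{C}^2$ and $\cH_B=\mathbb{C}^r$.
Fix distinct cells $(i_s,j_s)$, $s=1,\dots,n+1$, of the $r\times r$ grid.
Put $k=\lfloor(m-1)/5\rfloor\ge4r$.
For $s=1,\dots,n$ in turn, draw a key $y_s\in\{1,\dots,k\}$ uniformly among the keys not yet used in row $i_s$ or column $j_s$.
At least $k-2r\ge k/2\ge m/12$ keys are available each time.
So any given key sequence has probability at most $(12/m)^n$.

We prove the second bound first.
Draw independent uniform phases $\theta_1,\dots,\theta_n$, independently of the keys.
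Put $h=1/(4n)$ and $\mu=h/T$, and take $\kappa=4/(T\sqrt h)$ in \eqref{eq:R}.
Each key $y$ has four drive letters, indexed by $\zeta\in\{\pm1,\pm\rmi\}$, and one advance letter:
\begin{align}
\Phi_{y,\zeta}(C)&=(1-\mu)\sum_{s:\,y_s=y}\big(\ketbra{i_s}{i_s}\otimes R_\zeta(\theta_s)\big)\,C\,\ketbra{j_s}{j_s},\\
\Phi_{y,\rhd}(C)&=\sum_{s:\,y_s=y}\ketbra{i_{s+1},0}{i_s,1}\,C\,\ketbra{j_s}{j_{s+1}}.\label{eq:adv}
\end{align}
These maps are admissible, because cells with the same key lie in distinct rows and distinct columns.
The remaining letters act as the identity, and we ignore them. Put
\begin{equation}
g(w)=\bra{i_{n+1},0}\Phi_w(\ketbra{i_1,0}{j_1})\ket{j_{n+1}} .
\end{equation}

An operator supported on cell $s\le n$ is annihilated by every letter whose key is not $y_s$.
An operator supported on cell $n+1$ is annihilated by every keyed letter.
So $g(w)=0$ unless $w$ consists of $n$ segments, where the $s$th segment has some number $K_s$ of drive letters followed by an advance letter, all with key $y_s$.
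In that case $g(w)=\prod_s(1-\mu)^{K_s}b_s$, where $b_s$ is the amplitude $b$ of Lemma~\ref{lem:res} for the $s$th segment and the phase $\theta_s$.

A fixed word fits at most one key sequence. By Lemma~\ref{lem:res}(a),
\begin{equation}
(1-\mu)^{2K_s}\E|b_s|^2\le\kappa^2K_se^{-2\mu K_s}\le\frac{\kappa^2}{2e\mu}\le\frac{48n^2}{T}.
\end{equation}
Hence $\E|g(w)|^2\le(576n^2/(mT))^n$.
By Lemma~\ref{lem:res}(b), there is always a word of length at most $n(T+1)$ with $|g(w)|\ge((1-\mu)^T(1-h))^n\ge(1-h)^{2n}\ge1/2$.
Lemmas~\ref{lem:coh} and~\ref{lem:hard} give the second bound.

For the first bound, let the drive letters act as the identity, and replace $\bra{i_s,1}$ by $\bra{i_s,0}$ in \eqref{eq:adv}.
Then $g(w)=1$ if the advance letters of $w$ spell $y_1\cdots y_n$, and $g(w)=0$ otherwise.
This gives a $(1,(12/m)^n,n)$-lock.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

For the lower bound, put $r=\lfloor d/21\rfloor\ge2$ and $n=\min(L,r^2-1)$. Then $n=\Omega(\min(L,d^2))$.

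If $L<d^{12}$, we use the first bound of Proposition~\ref{prop:maze}.
Since $m\ge d\ge42$, we have $m/12\ge m^{1/3}\ge(mL)^{1/39}$.

If $L\ge d^{12}$, we use the second bound with $T=\lfloor L/n\rfloor-1\ge L/(2n)\ge32n$.
Since $n\le d^2/441$, we have $mT/(576n^2)\ge mL/d^6\ge(mL)^{1/2}$.

For the upper bound, the count \eqref{eq:count} is $(mL)^{\mathcal{O}(d^2)}/\epsilon^2$ when $L\ge d^2$.
When $L<d^2$, estimating every word separately, as in~\cite{HFP}, costs $m^{\mathcal{O}(L)}/\epsilon^2$. \qed

\section{The noise threshold}\label{app:noise}

\subsection{Random words reveal unitary dynamics}

The determinant argument below is a form of the elliptical potential method from linear bandits~\cite{LS}.

\begin{lemma}\label{lem:random}
For all $n,m$ and $\lambda>0$ there are integers $K,R\ge1$ with the following property.
For every $L$ there is a distribution $\nu$ on words of length at most $RL^2$ such that
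\begin{equation}
\max_{|w|\le L}f(w)^2\le3\lambda+3K\,\E_{w\sim\nu}f(w)^2
\end{equation}
for every function $f(w)=\langle u,G_wv\rangle$ with orthogonal $n\times n$ matrices $G_1,\dots,G_m$ and $\norm u,\norm v\le1$.
\end{lemma}

\begin{proof}
Choose $K$ with $2^K>(1+K/\lambda)^n$.
Put $B=\lceil4K^2\lambda^{-4}\rceil$, $R=mB^K$, and $T_k=mL^2B^k$.
Let $\nu_T$ be the law of a uniformly random word whose length is uniform on $\{0,\dots,T-1\}$.
Let $\nu$ be the average of $\nu_{T_1},\dots,\nu_{T_K}$.

The maps $\mathcal{A}_w(X)=G_wXG_w^\top$ are isometries for the Frobenius norm. Let $\mathcal{P}=\frac1m\sum_y\mathcal{A}_y$, and put
\begin{equation}
\Sigma_T=\E_{w\sim\nu_T}\mathcal{A}_w(vv^\top)=\frac1T\sum_{t<T}\mathcal{P}^t(vv^\top).
\end{equation}
Then $\norm{\Sigma_T}_F\le1$, and telescoping gives $\norm{\Sigma_T-\mathcal{P}^t\Sigma_T}_F\le2t/T$.
For a uniformly random word of length $t$, it follows that
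\begin{equation}\label{eq:diffuse}
\E\norm{\mathcal{A}_w\Sigma_T-\Sigma_T}_F^2=2\langle\Sigma_T,\Sigma_T-\mathcal{P}^t\Sigma_T\rangle\le4t/T .
\end{equation}
Taking $t=1$ shows that each letter moves $\Sigma_T$ by at most $2\sqrt{m/T}$. Hence
\begin{equation}\label{eq:ballistic}
\norm{\mathcal{A}_w\Sigma_T-\Sigma_T}_F\le2L\sqrt{m/T}\qquad\text{for every word with }|w|\le L .
\end{equation}

For $0\le k\le K$, let $S_k=\lambda I+\sum_{k<i\le K}\Sigma_{T_i}$.
We have $\det S_{k-1}/\det S_k\ge1+\Tr(S_k^{-1}\Sigma_{T_k})$, while $\det S_0/\det S_K\le(1+K/\lambda)^n<2^K$.
So some $k\ge1$ satisfies $\Tr(S_k^{-1}\Sigma_{T_k})\le1$.
Fix this $k$ and put $h(w)=\langle G_wv,S_k^{-1}G_wv\rangle$. Then $\E_{\nu_{T_k}}h\le1$.

Since $S_k\ge\lambda I$, the resolvent identity gives
\begin{equation}
|h(w)-h(\varnothing)|\le\lambda^{-2}\norm{\mathcal{A}_wS_k-S_k}_F ,
\end{equation}
where $\varnothing$ is the empty word.
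By \eqref{eq:diffuse}, the right side has mean at most $2K\lambda^{-2}B^{-1/2}\le1$ under $\nu_{T_k}$.
By \eqref{eq:ballistic}, it is at most $1$ for every word with $|w|\le L$.
The first fact gives $h(\varnothing)\le2$, and the second then gives $h(w)\le3$ for $|w|\le L$.
For these words, the Cauchy--Schwarz inequality yields
\begin{equation}
f(w)^2\le h(w)\,\langle u,S_ku\rangle\le3\Big(\lambda+\sum_{i=1}^K\langle u,\Sigma_{T_i}u\rangle\Big)=3\lambda+3K\,\E_\nu f^2 .\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}(a)}

If $p$ and $p'$ come from two models with unitary gates, then $(p-p')/(2\sqrt d)$ has the form required in Lemma~\ref{lem:random}, with $n=2d^2$.
Taking $\lambda=\epsilon^2/(96d)$ gives
\begin{equation}\label{eq:transfer}
\E_\nu(p-p')^2\le\frac{\epsilon^2}{24K}\quad\Longrightarrow\quad\max_{|w|\le L}|p(w)-p'(w)|\le\frac\epsilon2 .
\end{equation}
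Put $\xi=\epsilon^2/(480K)$ and $\Lambda=RL^2$.
Discretize the state, the measurement and the $m$ unitaries to precision $\xi/(6\Lambda)$.
This gives a finite set $\mathcal{F}$ of unitary models that approximates every unitary model to within $\xi$ on all words of length at most $\Lambda$.
For fixed $d,m,\epsilon$ we have $\log|\mathcal{F}|=\mathcal{O}(\log L)$.
If $\gamma\le\xi/(RL^2)$, then the true $p$ is within $2\xi$ of some $p^*\in\mathcal{F}$ on all these words.

The agent runs $\mathcal{O}(\xi^{-2}\log|\mathcal{F}|)$ independent words drawn from $\nu$.
It outputs the model $\hat p\in\mathcal{F}$ with the least empirical squared loss.
By Hoeffding's inequality, with probability at least $2/3$ every empirical loss is within $\xi$ of its mean.
The mean loss of $p'$ is $\E_\nu(p'-p)^2$ plus a term that does not depend on $p'$.
Hence $\E_\nu(\hat p-p)^2\le4\xi^2+2\xi$, and so $\E_\nu(\hat p-p^*)^2\le20\xi=\epsilon^2/(24K)$.
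By \eqref{eq:transfer}, $|\hat p-p|\le\epsilon/2+2\xi\le\epsilon$ on every word of length at most $L$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}(b)}

Put $\kappa=1/(2L)$ and $\mu=\min(\gamma,1/L)/2$, and draw $\theta$ uniformly from $[0,2\pi)$.
A qubit starts in $\ket0$.
Its two gates apply $R_{\pm1}(\theta)$ and then, with probability $\mu$, a uniformly random element of $\{I,X,Y,Z\}$.
These gates are $\gamma$-noisy.
For $d>2$ we extend each unitary by the identity on the extra levels, and for $m>2$ we add identity gates.

Take $O=e^{\rmi\varphi}\ketbra01+e^{-\rmi\varphi}\ketbra10$.
After $K$ of the two nontrivial gates, the signal is
\begin{equation}
f=2(1-\mu)^K\,\mathrm{Re}(e^{\rmi\varphi}\bar ab),
\end{equation}
with $a$ and $b$ as in Lemma~\ref{lem:res}.
Part (c) of that lemma gives a word of length $L$ with $2|ab|\ge\sqrt3/4$.
Since $(1-\mu)^L\ge1/2$, a suitable choice of $\varphi=\varphi(\theta)$ makes $f\ge1/5$ on this word.
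By part (a), every word satisfies
\begin{equation}
\E f^2\le4\kappa^2Ke^{-2\mu K}\le\frac{1}{\mu L^2}.
\end{equation}
We have built a $(1/5,1/(\mu L^2),L)$-lock.
Lemma~\ref{lem:hard} gives $N_\gamma\ge\min(\gamma L^2,L)/(3750\,\epsilon^2)$. \qed

\section{Related work}

\subsection{World models and gate set tomography}

The closest work is~\cite{HFP}.
The task comes from there, as does the strategy of hiding a biased experiment among experiments that look like fair coins.
We know of no earlier lower bound for this task whose exponent in $L$ grows faster than linearly with the dimension.

\paragraph*{Do the lower bounds conflict with gate set tomography?}
No. Gate set tomography~\cite{GST} starts from informationally complete fiducials, which our agent is not given.
Guarantees for spectral learning likewise depend on a smallest singular value~\cite{Fanizza}.
Long-sequence gate set tomography uses the spectra of short products of gates to determine gate parameters.
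Lemma~\ref{lem:spec} uses the same phenomenon in the opposite direction, to place many independent frequencies in one gate.

\subsection{Combination locks and quantum automata}

\paragraph*{Are there not already exponential lower bounds with few states?}
Combination locks give lower bounds exponential in the horizon for partially observed decision processes with a constant number of states~\cite{Jin,Liu}; see also~\cite{Chen}.
Lumbreras et al.~\cite{Lumbreras} embed such a lock in a quantum process with memory.
In these locks the transitions change from step to step.
Storing the time in the state makes the dimension grow with $L$, and Theorem~\ref{thm:upper} shows that exponential hardness is impossible in our setting without such growth.
Wang~\cite{Wang} determines the sequential fat-shattering dimension of quantum processes with fixed memory and time-dependent transitions.
Zhao~\cite{Zhao} compares the dimensions of probabilistic and quantum automata.
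Those quantities differ from the number of experiments studied here.

\subsection{Sensing an unknown frequency}

\paragraph*{Is the hardness of a hidden resonance new?}
No. Allen et al.~\cite{Allen} study the detection of a weak field of unknown frequency.
They prove that protocols based on classical modulation need time linear in the number of frequency bins.
Theorem~\ref{thm:noise}(b), and each single stage of our locks, are discrete relatives of that fact.
The contribution of Theorem~\ref{thm:main} is to fit nearly $d^2$ independent resonances into $d$ levels with two gates, in such a way that their costs multiply.

\end{document}
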